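\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Rank}{\mathrm{rank}\,}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Input-output equations of affine LPV systems: least degree, least number of terms and the effect of raising the order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete-time affine LPV system with $n$ states satisfies input-output equations whose coefficients are polynomials in the scheduling parameter $p\in\R^D$. We ask how simple these polynomials can be made when the order of the equation is unrestricted.
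For a minimal single-output system with an open scheduling set, we show that all non-zero coefficients of all equations have degree at least $n(n+1)/2$ if and only if the maximal minors of the matrix formed by stacking $A(p)$ and $C(p)$ are coprime.
For almost every single-output system with $D\ge2$, each non-zero coefficient has at least $\prod_{i=1}^n\binom{i+D-1}{D-1}$ monomials. For affine dependence on one variable ranging over an interval, this number is $(n+1)!$.
Both bounds also hold for polynomial equations which are nonlinear in the inputs and outputs, and both are attained by the leading coefficient of the equation of order $n$.
Under a generic rank condition, the exact degree bound extends to $r<D$ outputs.
In contrast, if $r>4(D-1)$, $r$ divides $n+1$ and $n$ is large, then for almost every system raising the order does lower the least degree of a scalar linear equation.
\end{abstract}

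\section{Introduction}
This paper determines the size of the input-output equations of discrete-time affine LPV systems (\emph{ALPVs}).
Petreczky, Merc\`ere and T\'oth \cite{PMT} proved that, on an open scheduling set, an input-output map with a convolution representation has an ALPV realization exactly when it satisfies a linear difference equation whose coefficients are polynomials in the shifted scheduling parameter.
Their theorem does not say how complicated these polynomials are. Moreover, one map satisfies infinitely many equations, of arbitrarily high order. This leads to the following questions.
\begin{itemize}
\item What is the least degree, and what is the least number of terms, of a coefficient in an equation of an ALPV with $n$ states?
\item Can the coefficients be simplified by raising the order, or by allowing products of inputs and outputs?
\end{itemize}
Let $r$ be the number of outputs and let $D\ge2$ be the number of coordinates of the scheduling parameter. Our answers are as follows.
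\begin{itemize}
\item Let $r<D$ and let the scheduling set be open. If the ALPV is minimal and satisfies an explicit rank condition, which almost all ALPVs do, then every monomial of every equation has degree at least $\sum_{0\le i<n/r}(n-ri)$ in the scheduling parameter. A coefficient of this degree occurs already at the least order. For $r=1$ the rank condition is also necessary for the bound.
\item Let $r=1$ and let the scheduling set be open in $\R^D$ or in the hyperplane $p_1=1$. For almost every ALPV, and for an explicit chain of integrators, every non-zero coefficient of every equation has at least $\prod_{i=1}^n\binom{i+D-1}{D-1}$ monomials. This bound is attained at order $n$.
\item Let $r\ge D$ and let the scheduling set be open. For large $n$ and almost every ALPV, the least degree of a scalar linear equation is $(D-1)n^2/r^2$ up to absolute constant factors. If $r$ divides $n+1$, then equations of least order need degree about $n^2/(2r)$. So with many outputs order can be traded for degree.
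\end{itemize}
In the first two items the equations may be arbitrary polynomials in the inputs and outputs.

\textbf{Motivation and novelty}
Input-output LPV models are commonly identified by fixing a dictionary of monomials in the scheduling parameter and then choosing an order. One may hope that a higher order compensates for a small dictionary. Our results show that, for exact models of typical single-output ALPVs, it does not.
For example, an ALPV with ten states, one input, one output and affine dependence on one variable has $240$ parameters. For almost all their values, each non-zero coefficient of each equation has degree at least $55$ and at least $11!\approx4\cdot10^7$ terms.

The attaining equations come from Cramer's rule and are not new. The contribution lies in the lower bounds, which hold for all orders at once. We are not aware of earlier bounds of this kind for LPV or state-affine systems.

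\textbf{Relationship with existing work}
The link between finite dimensional realizations and equations which are linear in the output goes back to Sontag \cite{Sontag}, and it was adapted to ALPVs in \cite{PMT}. Conversions between LPV state-space and input-output models with meromorphic dependence are developed in \cite{TothBook}. Special input-output structures which have simple state-space realizations are described in \cite{TAW}. In \cite{PTM23} it is shown, under an invertibility assumption on $A(p)$, that meromorphic dependence cannot reduce the number of states. These works concern existence and dimension, and not the size of the coefficients.

For polynomial differential equations, Mukhina and Pogudin \cite{MP} bound the support of the equation of minimal order for one coordinate, and they prove sharpness in many cases. Support bounds for systems with inputs are given in \cite{JL}.
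In computer algebra it is a familiar fact that equations of higher order often have much lower degree. See \cite{CK,CJKS} for linear operators, and \cite{KP} for upper bounds of this type in the nonlinear case. Theorems \ref{th:degree} and \ref{th:terms} exhibit a class of elimination problems where this effect is absent. The upper bound in Theorem \ref{th:many} uses the counting method of those papers.

Our main tool is the theorem of Eagon and Northcott \cite{EN}. Passing from their complex to the vanishing of sections is a standard technique, see for example \cite{GLP}. To count terms we use a multivariate form of Haj\'os' lemma \cite{Hajos} and the principle, known from identity testing \cite{FGS}, that a translate of a sparse polynomial contains a monomial with few divisors.

\textbf{Outline}
Section \ref{sec:def} contains the definitions. In \S\ref{sec:minors} we relate the coefficients of an arbitrary equation to the minors of the observability matrix. The least degree is found in \S\ref{sec:degree} and the least number of terms in \S\ref{sec:terms}. Systems with many outputs are treated in \S\ref{sec:many}. Lemmas stated without proof are proved in the appendix.

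\textbf{Notation}
For a matrix $M$ over a ring, $I_k(M)$ is the ideal generated by its $k\times k$ minors. The unit ideal has infinite height. The $j$th unit vector is $e_j$, and $\mathbf 1_t=e_1+\dots+e_t$. We put
\[
c(k)=\binom{k+D-1}{D-1},\qquad \mu(n,D)=\prod_{i=1}^n c(i),
\]
\[
\delta(n,r)=\sum_{i=1}^n\lceil i/r\rceil=\sum_{0\le i<n/r}(n-ri).
\]
Thus $c(k)$ is the number of monomials of degree $k$ in $D$ variables, $\mu(n,2)=(n+1)!$ and $\delta(n,1)=n(n+1)/2$.

\section{Affine LPV systems and their equations}
\label{sec:def}
We first recall the systems of \cite{PMT} and then define the equations to be studied.

\begin{Definition}[ALPV]
An ALPV of dimension $n\ge1$ is a system
\begin{equation}
\label{eq:sys}
\Sigma\left\{\begin{array}{rcl}
x(t+1)&=&A(p(t))x(t)+B(p(t))u(t),\\
y(t)&=&C(p(t))x(t),
\end{array}\right.
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, $y(t)\in\R^r$ and $p(t)\in\cP\subseteq\R^D$. Here $A(p)=\sum_{q=1}^Dp_qA_q$, and likewise for $B$ and $C$. Its input-output map $f$ is the response from $x(0)=0$. It is \emph{reachable} if the states reached from zero span $\R^n$.
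\end{Definition}

Minimal ALPVs are reachable \cite[Theorem 2]{PMT}, and this is the only consequence of minimality that we use.

Throughout, $D\ge2$ and $\cP$ is of one of two kinds. We call $\cP$ \emph{open} if it is a non-empty open subset of $\R^D$. We call it \emph{affine} if it is a non-empty open subset of the hyperplane $p_1=1$. In the affine case a polynomial in $p$ means a polynomial in $p_2,\dots,p_D$.

\begin{Notation}[Windows]
For $L\ge1$ let $\mathbf p=(p(1),\dots,p(L))$, and let $\mathbf y\in\R^{rL}$ and $\mathbf u\in\R^{mL}$ be the stacked outputs and inputs at the times $1,\dots,L$. If $x$ is the state at time $1$, then
\[
\mathbf y=O_L(\mathbf p)x+T_L(\mathbf p)\mathbf u,
\]
where $T_L$ is a polynomial matrix and the $t$th block row of the \emph{observability matrix} $O_L$ is
\[
C(p(t))A(p(t-1))\cdots A(p(1)).
\]
The \emph{multidegree} of a monomial in $\mathbf p$ is the list of its degrees in $p(1),\dots,p(L)$. For open $\cP$, the $t$th block row is homogeneous of multidegree $\mathbf 1_t$.
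\end{Notation}

\begin{Definition}[Equations]
An \emph{equation of $f$ of order $L-1$} is a non-zero real polynomial $F(\mathbf p,\mathbf y,\mathbf u)$ which vanishes on the samples at the times $s+1,\dots,s+L$, for every $s\ge0$ and every trajectory of $\Sigma$ with $x(0)=0$.
Its \emph{coefficients} are the polynomials in $\mathbf p$ which multiply the monomials in $(\mathbf y,\mathbf u)$. Its \emph{degree} is the largest degree of a coefficient. It is \emph{linear} if it is homogeneous of degree one in $(\mathbf y,\mathbf u)$.
\end{Definition}

The affine polynomial equations of \cite{PMT} are the linear equations for $r=1$ whose \emph{leading coefficient}, the coefficient of $y(L)$, is non-zero.

\begin{Definition}[Nondegeneracy]
The ALPV $\Sigma$ is \emph{nondegenerate} if the cone
\[
Z=\Big\{p\in\C^D\ \Big|\ \Rank\begin{bmatrix}A(p)\\C(p)\end{bmatrix}<n\Big\}
\]
has codimension at least $r+1$. A subspace $V\subseteq\C^D$ is \emph{admissible} if $\dim V=r+1$ and $V\cap Z=\{0\}$.
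\end{Definition}

Nondegeneracy forces $r<D$, and it implies that the admissible subspaces form a dense open subset of the Grassmannian. For $r=1$ it says that the $n+1$ maximal minors of the displayed matrix have no common non-constant factor. The matrices of rank less than $n$ have codimension $r+1$ among all $(n+r)\times n$ matrices. Hence for $r<D$ all ALPVs outside a proper algebraic set are nondegenerate.

\begin{Definition}[Genericity]
Let $\theta$ be the vector of all entries of $A_1,\dots,A_D,C_1,\dots,C_D$. The ALPV $\Sigma$ is \emph{generic} if it is reachable and the entries of $\theta$ are algebraically independent over $\Q$.
\end{Definition}

Almost every ALPV, in the sense of Lebesgue measure, is generic.

\section{Relationship between equations and minors of the observability matrix}
\label{sec:minors}
In this section we show that, after a suitable restriction of the scheduling parameter, every coefficient of every equation is a combination of maximal minors of $O_L$. We begin by removing the inputs.

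\begin{Definition}[Coefficient ideal]
A \emph{relation} is a real polynomial $H(\mathbf p,\mathbf y)$ such that $H(\mathbf p,O_L(\mathbf p)x)=0$ identically in $\mathbf p$ and $x$. The set of all coefficients of all relations is denoted by $\cJ_L$.
\end{Definition}

The set $\cJ_L$ is an ideal of $\R[\mathbf p]$. Indeed, if $G_i$ is the coefficient of $\mathbf y^{\beta_i}$ in $H_i$, then $g_1G_1+g_2G_2$ is the coefficient of $\mathbf y^{\beta_1+\beta_2}$ in $g_1\mathbf y^{\beta_2}H_1+g_2\mathbf y^{\beta_1}H_2$. Since $\cJ_L\subseteq\cJ_{L+1}$, we may assume that $rL>n$ when proving lower bounds.

\begin{Lemma}
\label{lem:identity}
For every non-zero relation $H$, the polynomial $H(\mathbf p,\mathbf y-T_L\mathbf u)$ is an equation of $f$.
Conversely, let $\Sigma$ be reachable and let $\det A(p)\not\equiv0$. Then every equation $F$ of $f$ satisfies $F(\mathbf p,O_Lx+T_L\mathbf u,\mathbf u)=0$ identically in $\mathbf p,x,\mathbf u$, and its coefficients belong to $\cJ_L$.
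\end{Lemma}

The usual equations arise as follows. Suppose that the first $k$ rows of $O_L$ are independent over $\R(\mathbf p)$ and that row $i>k$ depends on them. Choose $k$ columns on which the first $k$ rows have a minor $\Delta\ne0$, and append the column $\mathbf y$. The determinant of the rows $1,\dots,k,i$ of the resulting matrix is a linear relation. We call the equation obtained from it by Lemma \ref{lem:identity} a \emph{Cramer equation}. In it, the $i$th entry of $\mathbf y$ has the coefficient $\Delta$. For open $\cP$, $\Delta$ is homogeneous of degree $\delta(k,r)$.

The next lemma is the step which uses the dynamics. It says that the unobservable scheduling sequences form a family whose dimension does not grow with their length.

\begin{Lemma}
\label{lem:dim}
Let $V_1,\dots,V_L$ be admissible subspaces and let $X=\PP(V_1)\times\dots\times\PP(V_L)$. Then the subset of $X$ on which $\Rank O_L<n$ has dimension at most $n-1$. Moreover, $\det A(p)\not\equiv0$.
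\end{Lemma}
\begin{proof}
The subset in question is the projection of
\[
W=\{([x],[\mathbf p])\in\PP^{n-1}\times X\mid O_L(\mathbf p)x=0\}.
\]
At a point of $W$ put $x(1)=x$ and $x(t+1)=A(p(t))x(t)$. Then $C(p(t))x(t)=0$ for $t\le L$. By admissibility, $x(t)\ne0$ implies $x(t+1)\ne0$. So the $n$ entries of $x(L+1)$ have no common zero on $W$.
These entries are multilinear forms in $x,p(1),\dots,p(L)$, that is, linear forms in the Segre embedding of $\PP^{n-1}\times X$. On a projective variety of dimension at least $n$, any $n$ linear forms have a common zero. Hence $\dim W\le n-1$.

If $\det A(p)\equiv0$, then the subset of $\PP^{n-1}\times\PP(V_1)$ defined by $A(p)x=0$ has dimension at least $r$. The $r$ entries of $C(p)x$ then have a common zero on it, which contradicts admissibility.
\end{proof}

Since $\dim X=rL$, the rank of $O_L$ drops in codimension at least $rL-n+1$. This is the hypothesis of the following result \cite{EN}, see also \cite[\S18.5 and \S A2.6]{Eisenbud}.

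\emph{Theorem of Eagon and Northcott.}
Let $R$ be a Cohen--Macaulay ring, and let $M$ be an $a\times b$ matrix over $R$, $a\ge b$, such that $I_b(M)$ has height at least $a-b+1$. Then every associated prime of $I_b(M)$ has height exactly $a-b+1$. Moreover, the Eagon--Northcott complex of $M^T:R^a\to R^b$ is a free resolution of $I_b(M)$. Its $j$th term, $0\le j\le a-b$, is $\Lambda^{b+j}R^a\otimes(\mathrm{Sym}^jR^b)^*$. The construction does not depend on a basis of $R^a$, so it applies to a map from a vector bundle to a trivial bundle.

\begin{Lemma}
\label{lem:minors}
Let $R$ be a Cohen--Macaulay domain, and let $M$ be an $a\times n$ matrix over $R$, $a>n$, such that $I_n(M)$ has height at least $a-n+1$. If $H\in R[y_1,\dots,y_a]$ satisfies $H(Mx)=0$ identically in $x$, then all coefficients of $H$ belong to $I_n(M)$.
\end{Lemma}

\section{The least degree}
\label{sec:degree}
We can now answer the question about the degree for $r<D$.

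\begin{Theorem}[Least degree]
\label{th:degree}
Let $\cP$ be open, let $\Sigma$ be minimal, and put $\nu=\lceil n/r\rceil$.
\begin{enumerate}
\item Assume that $\Sigma$ is nondegenerate. For every monomial of every equation of $f$ there are times $t_0<\dots<t_{\nu-1}$ such that its degree in $p(t_i)$ is at least $n-ri$. In particular, its degree in $\mathbf p$ is at least $\delta(n,r)$.
\item Under the same assumption, the least order of an equation is $\lfloor n/r\rfloor$, and some linear equation of this order has a coefficient $\Delta$ of degree $\delta(n,r)$. At order $\nu$ there are $r$ linear equations which express $\Delta\,y(\nu+1)$ through earlier outputs and inputs.
\item If $r=1$ and $\Sigma$ is degenerate, then $f$ has a linear equation of order at most $n$ whose leading coefficient is non-zero and has degree less than $n(n+1)/2$.
\end{enumerate}
\end{Theorem}

Every maximal minor of $O_L$ obeys the bound of part 1. This alone does not prove the theorem, because Lemma \ref{lem:minors} applies only on affine charts of $X$. The coefficients need not be polynomial combinations of the minors globally. For example, shifting a Cramer equation by one step produces a minor divided by $\det A(p(1))$. The next lemma shows that such divisions never lead below $\delta(n,r)$.

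\begin{Lemma}
\label{lem:cohom}
Let $\cP$ be open and let $\Sigma$ be nondegenerate. If a monomial of an element of $\cJ_L$ has multidegree $d$, then there are times $t_0<\dots<t_{\nu-1}$ with $d_{t_i}\ge n-ri$, where $\nu=\lceil n/r\rceil$.
\end{Lemma}
\begin{proof}
Assume that $rL>n$. Give the entries of $y(t)$ the multidegree $\mathbf 1_t$ and those of $x$ the multidegree $0$. The substitution $\mathbf y=O_Lx$ preserves multidegrees, so the homogeneous components of a relation are relations. Hence $\cJ_L$ contains a non-zero homogeneous polynomial $G$ of multidegree $d$.

Choose admissible subspaces $V_t$ such that $G$ does not vanish identically on $V_1\times\dots\times V_L$, and let $X\cong(\PP^r)^L$ be as in Lemma \ref{lem:dim}. Let $\mathcal I$ be the ideal sheaf on $X$ generated by the maximal minors of $O_L$. By Lemmas \ref{lem:dim} and \ref{lem:minors}, applied on each standard affine chart, $G$ is a non-zero global section of $\mathcal I(d)$.

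Row $i$ of $O_L$ belongs to the time $\lceil i/r\rceil$, and $O_L^T$ is a map of vector bundles
\[
\mathcal E=\bigoplus_{i=1}^{rL}\mathcal O_X(-\mathbf 1_{\lceil i/r\rceil})\longrightarrow\mathcal O_X^n.
\]
By Lemma \ref{lem:dim} its Eagon--Northcott complex is a finite resolution $\dots\to\mathcal E_1\to\mathcal E_0\to\mathcal I\to0$, where $\mathcal E_j$ is a direct sum of copies of $\Lambda^{n+j}\mathcal E$. So $\mathcal E_j$ is a direct sum of line bundles $\mathcal O_X(-k(S))$, where $S$ is a set of $n+j$ rows and $k_t(S)$ is the number of rows in $S$ whose time is at least $t$. There are $r(t-1)$ rows before time $t$, and therefore
\begin{equation}
\label{eq:k}
k_t(S)\ge n+j-r(t-1).
\end{equation}

Split the resolution into short exact sequences. If $H^j(X,\mathcal E_j(d))=0$ for all $j\ge0$, the long exact sequences would give $H^0(X,\mathcal I(d))=0$. Hence $H^j(X,\mathcal O_X(d-k(S)))\ne0$ for some $j$ and some $S$ with $|S|=n+j$.

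The group $H^i(\PP^r,\mathcal O(a))$ vanishes unless $i=r$, or $i=0$ and $a\ge0$. By the K\"unneth formula there is thus a set $N$ of times such that
\[
j=r|N|,\qquad d_t\ge k_t(S)\ \text{ for all } t\notin N.
\]
From $rL\ge|S|=n+r|N|$ we see that at least $\nu$ times lie outside $N$. Let $t_0<\dots<t_{\nu-1}$ be the first $\nu$ of them. Then $t_i-1\le|N|+i$, and \eqref{eq:k} gives
\[
d_{t_i}\ge n+r|N|-r(|N|+i)=n-ri.
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:degree}]
Part 1 follows from Lemmas \ref{lem:identity} and \ref{lem:cohom}, since $\det A(p)\not\equiv0$ by Lemma \ref{lem:dim}.

For part 2, note that the first $n$ rows of $O_L$ are independent over $\R(\mathbf p)$. Otherwise there would be a Cramer equation with a coefficient of degree $\delta(k,r)$ for some $k<n$, contrary to part 1. Let $\Delta$ be the determinant of these rows.
If $rL\le n$, then $O_L$ is surjective for almost all $\mathbf p$, so by Lemma \ref{lem:identity} there is no equation of order $L-1$. The Cramer equation of row $n+1$ has order $\lfloor n/r\rfloor$ and the coefficient $\Delta$. The Cramer equations of the $r$ rows at time $\nu+1$ give the last assertion.

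For part 3, if the first $n$ rows are dependent, we take the Cramer equation of the first dependent row. Suppose that they are independent. The matrix $O_{n+1}$ is a polynomial left multiple of $[A(p(1))^T,\,C(p(1))^T]^T$, whose maximal minors have a common non-constant factor $g$. We may take $g$ real. By the Cauchy--Binet formula, $g$ divides all maximal minors of $O_{n+1}$. Hence $\det[O_{n+1},\,\mathbf y]/g$ is a relation, and the resulting equation has the leading coefficient $\det O_n/g$.
\end{proof}

In particular, for $r=1$ each monomial of each equation of a minimal nondegenerate ALPV on an open set involves at least $n$ different samples of the scheduling signal.

\section{The least number of terms}
\label{sec:terms}
A polynomial of high degree may still have few terms, and a multiple of a polynomial may have fewer terms than the polynomial itself. So the number of terms needs a separate argument. In this section $r=1$.

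Let $\ell(p)=p_1+\dots+p_D$, and let $J$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. The \emph{integrator chain} is the ALPV with
\begin{equation}
\label{eq:chain}
\begin{split}
A(p)&=p_1I+\ell(p)J,\\
B(p)&=\ell(p)e_n,\qquad C(p)=\ell(p)e_1^T.
\end{split}
\end{equation}
For $p_1=1$ its state equation is the Euler scheme with step $\ell(p)$ for $n$ integrators in series. It is reachable. It is also nondegenerate, because $Z=\{p\mid p_1=\ell(p)=0\}$.

\begin{Theorem}[Least number of terms]
\label{th:terms}
Let $r=1$, let $\cP$ be open or affine, and let $\Sigma$ be generic or the integrator chain. Then every non-zero coefficient of every equation of $f$ has degree at least $n(n+1)/2$ and at least $\mu(n,D)$ monomials. The leading coefficient of the Cramer equation of order $n$ attains both bounds.
\end{Theorem}

The proof uses two further lemmas. The first one moves a relation of a generic ALPV to any other ALPV without creating new monomials. We write $O_L^\theta$ for the observability matrix belonging to the parameter vector $\theta$.

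\begin{Lemma}
\label{lem:special}
Let $\Sigma$ be generic with parameter vector $\theta$, and let $H$ be a relation in which $\mathbf y^\beta$ has a non-zero coefficient. Here $r$ is arbitrary. Let $\theta_0$ be any real parameter vector and put $\theta(\eps)=\theta_0+\eps(\theta-\theta_0)$. Then there is a real polynomial $\tilde H(\eps,\mathbf p,\mathbf y)$ with
\[
\tilde H\big(\eps,\mathbf p,O_L^{\theta(\eps)}(\mathbf p)x\big)\equiv0,
\]
which contains only monomials in $(\mathbf p,\mathbf y)$ that occur in $H$, and in which $\mathbf y^\beta$ has a non-zero coefficient.
\end{Lemma}

The second lemma says that a polynomial with few terms cannot vanish to high order along the hyperplanes $\ell(p(t))=0$. Let $\Pi$ be the set $\{\ell=0\}$ if $\cP$ is open, and the set $\{\ell=0,\ p_1=1\}$ if $\cP$ is affine. For $b(1),\dots,b(L)\in\Pi$ consider the substitution
\begin{equation}
\label{eq:subst}
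p(t)=b(t)+z_te_2,\qquad t=1,\dots,L.
\end{equation}
Under it, $\ell(p(t))=z_t$ and $p_1(t)=b_1(t)$.

\begin{Lemma}
\label{lem:sparse}
Let $G(\mathbf p)\ne0$ have $K$ monomials. Then there are $b(t)\in\Pi$ with $b_1(t)\ne0$ such that, after the substitution \eqref{eq:subst}, $G$ contains a monomial $z_1^{a_1}\cdots z_L^{a_L}$ with $\prod_tc(a_t)\le K$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{th:terms}]
In both cases $\det A(p)\not\equiv0$. By Lemma \ref{lem:identity} it is enough to treat a non-zero $G\in\cJ_L$, where $L>n$. Let $\theta_0$ be the parameter vector of \eqref{eq:chain}.

\emph{Step 1: deformation to the integrator chain.}
Let $G$ be the coefficient of $\mathbf y^\beta$ in a relation $H$. If $\Sigma$ is generic, take $\theta(\eps)$ and $\tilde H$ from Lemma \ref{lem:special}. If $\Sigma$ is the integrator chain, put $\theta(\eps)=\theta_0$ and $\tilde H=H$. Write the coefficient of $\mathbf y^\beta$ in $\tilde H$ as $\eps^k\tilde G(\eps,\mathbf p)$, where $G_0=\tilde G(0,\cdot)\ne0$. Every monomial of $G_0$ occurs in $G$, so it suffices to prove both bounds for $G_0$.

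Apply Lemma \ref{lem:sparse} to $G_0$ and make the substitution \eqref{eq:subst} which it provides. Let $R$ be the localization of $\C[\eps,z_1,\dots,z_L]$ at the origin, and let $\mathfrak b=I_n(O_L^{\theta(\eps)})\subseteq R$.
The planes spanned by $b(t)$ and $e_2$ are admissible for the integrator chain. By Lemma \ref{lem:dim}, $R/(\mathfrak b,\eps)$ has dimension at most $n-1$. Since $\dim R=L+1$, the ideal $(\mathfrak b,\eps)$ has height at least $L-n+2$, and $\mathfrak b$ has height at least $L-n+1$.

Lemma \ref{lem:minors} now gives $\eps^k\tilde G\in\mathfrak b$. By the theorem of Eagon and Northcott, the associated primes of $\mathfrak b$ have height $L-n+1$, so none of them contains $\eps$. Hence $\tilde G\in\mathfrak b$. Setting $\eps=0$, we find that
\begin{equation}
\label{eq:member}
G_0\in I_n(O_L^{\theta_0})
\end{equation}
in the localization of $\C[z_1,\dots,z_L]$ at the origin.

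\emph{Step 2: the minors of the integrator chain.}
The entry of $O_L^{\theta_0}$ in row $t$ and column $i$ is the coefficient of $\lambda^{i-1}$ in
\[
z_t\prod_{s<t}\big(b_1(s)+z_s\lambda\big).
\]
It is a linear combination of squarefree monomials of degree $i$. So every monomial of a maximal minor is a product of $n$ squarefree monomials of degrees $1,2,\dots,n$.
A polynomial which belongs to a monomial ideal locally at the origin belongs to that ideal. By \eqref{eq:member}, every monomial $z^a$ of $G_0$ is therefore divisible by such a product $z^{a'}$. In particular, $\deg G_0\ge n(n+1)/2$.

\emph{Step 3: counting.}
For $j\le n$, the sum of any $j$ entries of $a'$ is at most
\[
\sum_{i=1}^n\min(i,j)=n+(n-1)+\dots+(n-j+1),
\]
and the sum of all entries is $n(n+1)/2$. Thus $a'$ is majorized by $(n,n-1,\dots,1,0,\dots,0)$. The function $\log c(s)=\sum_{i=1}^{D-1}\log(1+s/i)$ is increasing and concave for $s\ge0$. Karamata's inequality gives
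\[
\prod_tc(a_t)\ge\prod_tc(a'_t)\ge\prod_{i=1}^nc(i)=\mu(n,D).
\]
This holds for the monomial provided by Lemma \ref{lem:sparse}, so $G_0$ has at least $\mu(n,D)$ monomials in $\mathbf p$.

\emph{Step 4: attainment.}
For the integrator chain, $O_n$ is triangular and $\det O_n=\prod_{t=1}^n\ell(p(t))^{n+1-t}\ne0$. Hence $\det O_n\ne0$ for generic $\Sigma$ as well, and it is the leading coefficient of the Cramer equation of order $n$. Before $p_1$ is possibly set to one, it is homogeneous of multidegree $(n,n-1,\dots,1)$. So it has degree at most $n(n+1)/2$ and at most $\mu(n,D)$ monomials.
\end{proof}

\section{Systems with many outputs}
\label{sec:many}
For $r\ge D$ no ALPV is nondegenerate, and the answer changes. In this section we consider only linear equations. Recall that an equation is a single scalar relation, which may involve all the outputs.

\begin{Theorem}[Trading order for degree]
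\label{th:many}
Let $\cP$ be open and let $r\ge D$.
\begin{enumerate}
\item Put $L=\lfloor2n/r\rfloor+1$. For every $\Sigma$, the map $f$ has a linear equation of order $L-1$ and degree at most $(D-1)L(L+1)/2$.
\item Put $g=\lceil r/(D-1)\rceil$. If $\Sigma$ is generic, then every linear equation of $f$, of any order, has degree at least $\delta(\lfloor n/g\rfloor,D-1)$.
\item If $\Sigma$ is generic and $n+1=rL_0$ for an integer $L_0$, then the least order of an equation is $L_0-1$. Every linear equation of this order has degree at least $\delta(n,r)$.
\end{enumerate}
\end{Theorem}

For fixed $r,D$ and $n\to\infty$, the three bounds are asymptotic to
\[
\frac{2(D-1)n^2}{r^2},\qquad\frac{n^2}{2(D-1)g^2},\qquad\frac{n^2}{2r}.
\]
The first two expressions differ by a factor of at most $16$, and by the factor $4$ if $D-1$ divides $r$. In the situation of part 3, roughly doubling the order divides the degree asymptotically by at least $r/(4(D-1))$.

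\begin{proof}[Proof of Theorem \ref{th:many}]
\emph{Part 1.}
Put $d_t=(D-1)(L+1-t)$. We look for a relation $\sum_{t=1}^LQ_t(\mathbf p)y(t)$ in which the row vector $Q_t$ is homogeneous of multidegree $d-\mathbf 1_t$. With $\kappa=\prod_tc(d_t)$, this imposes $n\kappa$ homogeneous linear conditions. Since $c(k-1)/c(k)=k/(k+D-1)$, the number of unknowns is
\[
r\kappa\sum_{t=1}^L\prod_{s\le t}\frac{L+1-s}{L+2-s}
=r\kappa\sum_{t=1}^L\frac{L+1-t}{L+1}=\frac{rL}{2}\kappa.
\]
This exceeds $n\kappa$, so a non-zero relation exists. The $t$th block row of $T_L$ has degree at most $t$. Hence the equation given by Lemma \ref{lem:identity} has degree at most $\sum_td_t=(D-1)L(L+1)/2$.

\emph{Part 2.}
We may assume that $n\ge g$. By Lemma \ref{lem:identity}, a linear equation has the form $Q(\mathbf p)(\mathbf y-T_L\mathbf u)$, where $Q\ne0$ and $QO_L=0$.
Let $\theta_0$ describe a direct sum of $g$ nondegenerate ALPVs with $n$ states and $r$ outputs in total, each summand having at least $\lfloor n/g\rfloor$ states and between $1$ and $D-1$ outputs.
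Apply Lemma \ref{lem:special} to $H=Q\mathbf y$, divide $\tilde H$ by the largest possible power of $\eps$, and set $\eps=0$. We obtain a row vector $Q^0\ne0$ with $Q^0O_L^{\theta_0}=0$ and $\deg Q^0\le\deg Q$.
The part of $Q^0$ which belongs to one summand is a relation of that summand, and some such part is non-zero. The claim follows from Lemma \ref{lem:cohom}, since $\delta$ is non-decreasing in its first argument and non-increasing in its second.

\emph{Part 3.}
Let $Y=(\PP^{D-1})^{L_0}$. We first show that $\Rank O_{L_0}<n$ holds only in codimension at least two in $Y$.

Fix non-zero complex vectors $x,p(1),\dots,p(L_0)$. We claim that the complex parameter vectors $\theta$ with $O_{L_0}^\theta(\mathbf p)x=0$ form a set of codimension at least $n+1$.
Put $x(1)=x$ and $x(t+1)=A(p(t))x(t)$. Partition this set according to the largest $j\le L_0$ for which $x(1),\dots,x(j)$ are independent. For fixed $A_1,\dots,A_D$, the conditions $C(p(t))x(t)=0$, $t\le j$, are $rj$ independent linear conditions on $C_1,\dots,C_D$. This settles the case $j=L_0$.

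If $j<L_0$, then $x(j+1)$ lies in the span of $x(1),\dots,x(j)$. There are $n(j-1)+j$ dimensions for the choice of $x(2),\dots,x(j+1)$, and each choice imposes $nj$ independent linear conditions on $A_1,\dots,A_D$. The total codimension is thus at least $n-j+rj\ge n+1$, because $r\ge2$. This proves the claim.

Consequently, the variety of all triples $(\theta,[x],[\mathbf p])$ with $O_{L_0}^\theta(\mathbf p)x=0$ has codimension at least $n+1$. It is defined over $\Q$, so its fibre over a generic $\theta$ has dimension at most $(n-1)+\dim Y-(n+1)=\dim Y-2$, as required.

It follows that the $(n+1)\times n$ matrix $O_{L_0}$ has rank $n$ and coprime maximal minors. So every polynomial row vector $Q$ with $QO_{L_0}=0$ is a polynomial multiple of the vector of signed maximal minors. Each non-zero minor has degree at least $\delta(n,r)$, which gives the degree bound.
Each non-zero minor also depends on $p(L_0)$, because it contains at least $r-1\ge1$ rows of that time. Hence no non-zero $Q$ is free of $p(L_0)$, and $O_{L_0-1}$ has full row rank. By Lemma \ref{lem:identity}, there is no equation of order less than $L_0-1$.
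\end{proof}

\section{Conclusion}
For minimal nondegenerate ALPVs on open scheduling sets we have found the least degree of a coefficient of an input-output equation. For generic single-output ALPVs we have also found the least number of terms. Cramer's rule attains both values, and neither a higher order nor polynomial nonlinearity improves on them. With sufficiently many outputs a higher order can lower the degree. For $r\ge D$ we have determined the least degree of a linear equation of a generic ALPV only asymptotically and up to a constant factor, and its exact value remains open. All the results concern exact equations, and they do not exclude good approximations by small models.

\appendix
\section{Technical proofs}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
The first assertion follows from $\mathbf y-T_L\mathbf u=O_Lx$.

For the converse we show that, for one fixed scheduling sequence, every state can be reached. This is a variant of the reachability statement in \cite[Theorem 4]{PTM23}, and we give a direct proof.
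Let $\cP'=\{p\in\cP\mid\det A(p)\ne0\}$. This set is dense in $\cP$ and spans $\R^D$. For a non-empty finite sequence $w$ in $\cP'$, let $\Phi(w)$ be its transition matrix and let $\mathcal R(w)$ be the subspace of states reachable from zero under $w$. For a concatenation we have
\[
\mathcal R(wv)=\Phi(v)\mathcal R(w)+\mathcal R(v).
\]
Choose $w$ such that $\dim\mathcal R(w)$ is maximal. Since $\Phi(v)$ is invertible, $\Phi(v)^{-1}\mathcal R(v)\subseteq\mathcal R(w)$ for all $v$. So $\mathcal R(w)$ contains the span $\mathcal X$ of the columns of all matrices
\[
A(v_1)^{-1}\cdots A(v_k)^{-1}B(v_k),\qquad k\ge1,\ v_i\in\cP'.
\]
For $p\in\cP'$, the space $\mathcal X$ is invariant under $A(p)^{-1}$, hence under $A(p)$, and so it contains the columns of $B(p)$. By linearity, $\mathcal X$ is invariant under $A(p)$ and contains the columns of $B(p)$ for all $p$. Reachability gives $\mathcal X=\mathcal R(w)=\R^n$.

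Now place the window directly after $w$. We find that $F(\mathbf p,O_Lx+T_L\mathbf u,\mathbf u)$ vanishes for all $x$, $\mathbf u$ and $\mathbf p\in\cP^L$, so it is the zero polynomial. Write
\[
F(\mathbf p,\mathbf y+T_L\mathbf u,\mathbf u)=\sum_\gamma H_\gamma(\mathbf p,\mathbf y)\mathbf u^\gamma.
\]
Each $H_\gamma$ is a relation, and $F=\sum_\gamma H_\gamma(\mathbf p,\mathbf y-T_L\mathbf u)\mathbf u^\gamma$. Since $\cJ_L$ is an ideal, it contains the coefficients of $F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:minors}]
The ring $R[y]$ is Cohen--Macaulay. Let $\mathfrak a=I_{n+1}([M,\,y])\subseteq R[y]$. Expansion along the last column shows that $\mathfrak a\subseteq I_n(M)R[y]$, so it suffices to prove that $H\in\mathfrak a$.

Let $\Delta\ne0$ be the minor of $M$ on a set $S$ of $n$ rows. Over $R[1/\Delta]$ put $\hat x=M_S^{-1}y_S$. The entries of $y-M\hat x$ in the rows $S$ vanish. Up to sign, each of the other $a-n$ entries is a maximal minor of $[M,\,y]$ divided by $\Delta$. Hence $H(y)\equiv H(M\hat x)=0$ modulo $\mathfrak a[1/\Delta]$, that is,
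\begin{equation}
\label{eq:power}
\Delta^kH\in\mathfrak a\quad\text{for some } k.
\end{equation}

Together with $y_S$, these $a-n$ entries form a system of variables of $R[1/\Delta][y]$. So a prime which contains $\mathfrak a$ but not $\Delta$ has height at least $a-n$. A prime which contains all the minors $\Delta$ has height at least $a-n+1$ by assumption. Thus $\mathfrak a$ has height at least $a-n$.
By the theorem of Eagon and Northcott, applied to the $a\times(n+1)$ matrix $[M,\,y]$, every associated prime of $\mathfrak a$ has height exactly $a-n$.

If $H\notin\mathfrak a$, then the annihilator of $H$ in $R[y]/\mathfrak a$ lies in an associated prime of $\mathfrak a$. By \eqref{eq:power} this prime contains $I_n(M)$, so its height is at least $a-n+1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:special}]
The relations which use only the monomials of $H$ are the solutions of a finite homogeneous linear system over the field $\Q(\theta)$. The real solution space has a basis of solutions over $\Q(\theta)$, and in one of them $\mathbf y^\beta$ has a non-zero coefficient. After clearing denominators we obtain a polynomial $\hat H$ with rational coefficients such that $\hat H(\theta,\mathbf p,O_L^\theta(\mathbf p)x)=0$.
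By algebraic independence, this identity remains true when the entries of $\theta$ are regarded as indeterminates. Put $\tilde H=\hat H(\theta(\eps),\mathbf p,\mathbf y)$. The coefficient of $\mathbf y^\beta$ in $\tilde H$ is non-zero, as one sees at $\eps=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
We first show that a non-zero multiple $g(p)$ of $(p_1+\dots+p_D)^k$ has at least $\binom{k+D-1}{D-1}$ monomials. Here $p_1$ may be a variable or the constant $1$. For $D=2$ and $p_1=1$ this is Haj\'os' lemma.

We use induction on $D+k$. For $D=1$ or $k=0$ the bound equals $1$. Otherwise, divide $g$ by the largest possible power of $p_D$. This changes neither the number of monomials nor the divisibility by $\ell^k$.
The terms free of $p_D$ now form a non-zero multiple of $(p_1+\dots+p_{D-1})^k$. The other terms correspond bijectively to the terms of $\partial g/\partial p_D$, which is a non-zero multiple of $\ell^{k-1}$. So the number of monomials is at least
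\[
\binom{k+D-2}{D-2}+\binom{k+D-2}{D-1}=\binom{k+D-1}{D-1}.
\]

We now prove the lemma by induction on $L$, the case $L=0$ being trivial. Write $G=\sum_{i=1}^{K'}g_i(p(1))M_i$, where the $M_i$ are distinct monomials in $p(2),\dots,p(L)$ and all $g_i$ are non-zero. Let $a_1$ be the largest integer such that $\ell^{a_1}$ divides every $g_i$. By the first part, $K\ge c(a_1)K'$.

After the substitution $p(1)=b(1)+z_1e_2$, the coefficient of $z_1^{a_1}$ in $G$ is
\[
G'=\sum_{i=1}^{K'}\big(g_i/\ell^{a_1}\big)(b(1))\,M_i.
\]
Some $g_i/\ell^{a_1}$ does not vanish identically on $\Pi$, and neither does $p_1$. So we can choose $b(1)\in\Pi$ with $b_1(1)\ne0$ and $G'\ne0$. The polynomial $G'$ has at most $K'$ monomials. The induction hypothesis provides $b(2),\dots,b(L)$ and $a_2,\dots,a_L$ with $\prod_{t\ge2}c(a_t)\le K'$. Hence $\prod_tc(a_t)\le c(a_1)K'\le K$.
\end{proof}

\end{document}
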